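# A Multiplier Proof of the Risk-Sensitive Maximum Principle for $L^p$-norm Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tembine's stochastic maximum principle for risk-sensitive mean-field-type problems whose drift is the $L^\alpha$-norm of an interaction kernel, $1\le\alpha<\infty$. The state is scalar, the diffusion is uncontrolled, the control set need not be convex, and the data are bounded with bounded continuous first derivatives. The adjoint process is obtained directly as a Lagrange multiplier. No variational equation is solved, and no second-order adjoint or theory of mean-field backward equations is used. Where the norm is not differentiable, the proof produces a suitable subgradient. For $\alpha\le2$ the adjoint is square integrable, as originally stated. For $\alpha>2$ that bound is false in general, and we prove it with the sharp exponent $\alpha/(\alpha-1)$. The principle extends to open-loop Nash equilibria.

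## 1 Introduction

In a problem of mean-field type, the law of the state enters the dynamics and the cost, and a single decision-maker can move that law. A risk-sensitive decision-maker evaluates the total cost $\Psi$ through $\theta^{-1}\log Ee^{\theta\Psi}$. Tembine [1] combined these two features with a drift equal to the $L^\alpha$-norm of a kernel $b$ under the law of the state. The central necessary condition of that work is a stochastic maximum principle (SMP), [1, Proposition 3]. This is the theorem that we reprove.

### 1.1 On the maximum principle for $L^p$-norm drifts

The principle says that an optimal strategy maximizes a Hamiltonian built from the solution of an adjoint equation. Two points of the statement need care.

- **Subgradients.** The drift can fail to be differentiable where $b$ vanishes. There, [1] replaces its derivatives by elements of a subdifferential, which we take to be that of the norm of $L^\alpha(\Omega)$. We prove that some choice gives the maximum condition. An arbitrary choice does not (Example 1).
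- **Integrability.** The adjoint is asserted in [1] to be square integrable for every $\alpha$. For $\alpha>2$ this is false (Example 2). We prove the bound with exponent $\min(2,\alpha/(\alpha-1))$. This is the only conclusion that we alter.

### 1.2 Related works

#### Differentiable drifts

Lim and Zhou [2] obtained a risk-sensitive SMP from a smooth value function. Djehiche, Tembine and Tempone [3] removed that hypothesis, for twice differentiable data depending on the mean of the state. They enlarge the state, invoke the general mean-field SMP of [4] and the existence theorem of [5], and then transform the adjoints. The general SMP rests on first- and second-order expansions of the perturbed state; see [6] for a recent proof.

The proof in [1] is a reference to the steps of [3]. With an uncontrolled diffusion, the second-order part of that route can be dropped. It still requires estimates on perturbed trajectories, a solution of the mean-field adjoint equation, and a differentiable drift.

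#### Non-differentiable drifts

The usual method, which goes back to Mezerdi [7], smooths the drift, applies Ekeland's principle and passes to the limit. The limiting adjoint may then be defined only on an extension of the probability space, as in [8]. We know of no earlier proof of [1, Proposition 3] that covers the zeros of $b$.

#### Multiplier methods

Our ingredients have earlier sources.

- Exact penalization and rapid switching of controls are classical [9, 10]. Ioffe [11] uses them in an elementary proof of the deterministic principle.
- Multipliers are obtained as subgradients of a perturbed value function in [12], and such subgradients exist by the Borwein–Preiss principle [13].
- Stochastic adjoints are identified with Lagrange multipliers, for differentiable data, in [14, 15].
- Passing to a positively homogeneous problem before looking for multipliers is a device from complementarity programming [16]; see [17] for Lebesgue spaces.
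- The final change of variables is that of [2, 3].

### 1.3 Novelty and contribution

We perturb the trajectory and the strategy independently, and pay for the error in the state equation. The contraction that solves the state equation shows that a fixed multiple of this error is enough. Differentiating once gives an inequality on a convex cone, and a multiplier for that inequality is the adjoint process.

Thus one inequality gives the existence of the adjoint, the maximum condition and the choice of subgradient. Nothing is smoothed, and no limit of adjoint processes is taken. We use only textbook stochastic calculus and functional analysis. The case of the Borwein–Preiss principle that we need is proved in the Appendix.

### 1.4 Structure of the paper

Section 2 contains the model and the proof for one decision-maker. Section 3 deduces the principle for several players and relates it to the dual functions of [1]. Section 4 gives the two examples, and Section 5 concludes. We do not treat the infinite-dimensional Bellman equation or the propagation of chaos discussed in [1].

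The index of the norm is $\alpha$, since $p$ denotes the adjoint. We put $r=\max(2,\alpha)$ and write $\alpha^*,r^*$ for the conjugate exponents, so that $r^*=\min(2,\alpha^*)$.

## 2 One risk-sensitive decision-maker

Fix $T>0$, $\alpha\in[1,\infty)$, $\theta\ne0$, $x_0\in\mathbb R$ and a non-empty set $U\subset\mathbb R^d$. Let $(\mathcal F_t)$ be the augmented filtration of a scalar Brownian motion $B$ on $(\Omega,\mathcal F,\mathbb P)$. All processes are progressively measurable.

The admissible strategies form the set $\mathcal U$ of $U$-valued, $L^{\alpha^*}$-integrable processes. We use only that $\mathcal U$ contains the constants and is stable under switching between two strategies on a progressive set. The state equation is

$$
dx^u_t=\bar b(t,x^u_t,m^u_t,u_t)\,dt+\sigma(t,x^u_t)\,dB_t,\qquad x^u_0=x_0,\qquad m^u_t=\mathcal L(x^u_t),
\tag{1}
$$

where

$$
\bar b(t,x,m,u)=\Big(\int|b(t,x,y,u)|^\alpha\,m(dy)\Big)^{1/\alpha}.
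$$

For a process $X$, which need not solve (1), put

$$
I(X,u)=\frac1\theta\,E\exp\Big(\theta\Big[\int_0^Tf(t,X_t,\mathcal L(X_t),u_t)\,dt+h(X_T,\mathcal L(X_T))\Big]\Big).
$$

The decision-maker minimizes $\bar J^\theta(u)=\theta^{-1}\log(\theta I(x^u,u))$. For either sign of $\theta$, this is the same as minimizing $I(x^u,u)$.

Measures have a finite $r$-th moment and carry the Wasserstein metric of order $r$. As in [1], $f_m$ is the Gateaux derivative: along a segment $m_s=(1-s)m+sm'$,

$$
\frac{d}{ds}f(m_s)=\int f_m(m_s)(\xi)\,(m'-m)(d\xi).
$$

We write $\partial f_m$ for its derivative in $\xi$, and likewise for $h$.

**Assumption 1.** The functions $b,\sigma,f,h$ and the derivatives $b_x,b_y,\sigma_x,f_x,h_x,\partial f_m,\partial h_m$ are uniformly bounded. They may be random (progressive, with $h$ being $\mathcal F_T$-measurable). For fixed $(t,\omega)$ they are jointly continuous in their other arguments.

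These are the first-order hypotheses of [1, Proposition 2], whose proof also takes $\partial f_m$ and $\partial h_m$ to be bounded. The further second derivatives assumed there are not needed.

Along the segment from $\mathcal L(X)$ to $\mathcal L(X+Y)$ we have

$$
f(\mathcal L(X+Y))-f(\mathcal L(X))=\int_0^1\!\!\int_0^1E\big[\partial f_m(m_s)(X+s'Y)\,Y\big]\,ds'\,ds .
\tag{2}
$$

By (2) for $f$ and $h$, and by Minkowski's inequality for $\bar b$, each $F\in\{\bar b,f,h\}$ satisfies

$$
|F(x,\mathcal L(X))-F(x',\mathcal L(X'))|\le C\big(|x-x'|+\|X-X'\|_{L^r}\big),
\tag{3}
$$

uniformly in the other arguments.

### 2.1 The state equation

Let $\mathcal S$ be the space of continuous adapted processes with $\|X\|_{\mathcal S}^r=E\sup_t|X_t|^r<\infty$. Define

$$
(\mathcal T^uX)_t=x_0+\int_0^t\bar b(s,X_s,\mathcal L(X_s),u_s)\,ds+\int_0^t\sigma(s,X_s)\,dB_s .
$$

**Proposition 1.** *Under Assumption 1, equation (1) has a unique solution for each $u\in\mathcal U$. If $(\bar x,\bar u)$ is optimal, there is a constant $C$ such that*

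$$
I(\bar x,\bar u)\le I(X,u)+C\|X-\mathcal T^uX\|_{\mathcal S}\qquad\text{for all }X\in\mathcal S,\ u\in\mathcal U.
\tag{4}
$$

*Proof.* By (3) and the Burkholder–Davis–Gundy (BDG) inequality,

$$
E\sup_{s\le t}|(\mathcal T^uX-\mathcal T^uX')_s|^r\le C\int_0^tE|X_s-X'_s|^r\,ds .
$$

For a large $\beta$ independent of $u$, the map $\mathcal T^u$ is therefore a $\frac12$-contraction in the equivalent norm $\sup_te^{-\beta t}(E\sup_{s\le t}|X_s|^r)^{1/r}$. Its fixed point is $x^u$, and in that norm $\|X-x^u\|\le2\|X-\mathcal T^uX\|$.

Since $f$ and $h$ are bounded and satisfy (3), $I(\cdot,u)$ is Lipschitz on $\mathcal S$, uniformly in $u$. Now use $I(\bar x,\bar u)\le I(x^u,u)$. ∎

### 2.2 Stochastic maximum principle

For a function $F(\omega,\tilde\omega)$ on $\Omega\times\Omega$, write

$$
\tilde E[F](\omega)=\int F(\omega,\omega')\,\mathbb P(d\omega'),\qquad
\hat E[F](\omega)=\int F(\omega',\omega)\,\mathbb P(d\omega'),\qquad
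|F|_\alpha(\omega)=\|F(\omega,\cdot)\|_{L^\alpha}.
$$

A random variable $Y$ is read as $Y(\omega)$, and $\tilde Y=Y(\tilde\omega)$ is its independent copy. Fubini's theorem gives

$$
E\,\tilde E[F\tilde Y]=E\big[Y\,\hat E[F]\big].
\tag{5}
$$

Fix an optimal pair $(\bar x,\bar u)$, with law $\bar m_t=\mathcal L(\bar x_t)$. Coefficients without arguments are evaluated along this pair, with $y=\xi=\bar x_t(\tilde\omega)$. In particular $\bar b=|b|_\alpha$.

**Definition 1.** A *selection* is an $(\mathcal F_t\otimes\mathcal F_t)$-progressive process $w$ that is a subgradient of the norm at $b$:

$$
|w|_{\alpha^*}\le1,\qquad \tilde E[wb]=|b|_\alpha\qquad dt\otimes d\mathbb P\text{-a.e.}
$$

It defines $\bar b_x=\tilde E[wb_x]$ and $\partial\bar b_m=wb_y$.

If $b>0$, the only selection is $w=(b/\bar b)^{\alpha-1}$, and these are the derivatives computed in [1].

In general, let $j(F)=\operatorname{sgn}(F)(|F|/|F|_\alpha)^{\alpha-1}$, with value $0$ where $F=0$ or $|F|_\alpha=0$. Then $|j(F)|_{\alpha^*}\le1$ and $\tilde E[j(F)F]=|F|_\alpha$. Let $\chi$ be the indicator of $\{\bar b=0\}$ if $\alpha>1$, and of $\{b=0\}$ if $\alpha=1$. The one-sided derivative of the norm is

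$$
\lim_{\varepsilon\downarrow0}\frac{|b+\varepsilon Z|_\alpha-|b|_\alpha}{\varepsilon}=\tilde E[j(b)Z]+|\chi Z|_\alpha .
\tag{6}
$$

Moreover, $j(b)+\chi\rho$ is a selection for every process $\rho$ with $|\rho|_{\alpha^*}\le1$.

The risk-sensitive Hamiltonian and its derivatives are

$$
H^\theta=\bar b\,p+\sigma(q+\theta\ell p)-f,\qquad
H^\theta_x=\bar b_x\,p+\sigma_x(q+\theta\ell p)-f_x,\qquad
\partial H^\theta_m=p\,\partial\bar b_m-\partial f_m .
$$

With $\phi=\exp\big(\theta[\int_0^Tf\,dt+h]\big)$, the adjoint system of [1] is

$$
\begin{cases}
dp=-\Big\{H^\theta_x+\dfrac1v\hat E[v\,\partial H^\theta_m]\Big\}dt+q\,(dB-\theta\ell\,dt),
& p_T=-h_x-\dfrac1\phi\hat E[\phi\,\partial h_m],\\[2mm]
dv=\theta\ell v\,dB, & v_T=\phi .
\end{cases}
\tag{7}
$$

We will obtain $(p,q)$ from the following multiplier rule. Let $\mathcal E$ be the space of $\mathbb R^2$-valued processes with $\|z\|^r=E\int_0^T|z_t|^r\,dt<\infty$. Its dual $\mathcal E^*$ is the same space with exponent $r^*$.

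**Lemma 1.** *Let $K$ be a convex cone, and let $\Lambda:K\to\mathbb R$ and $A:K\to\mathcal E$ be linear. Let $N$ map $K$ to non-negative $L^r$ processes and satisfy, pointwise,*

$$
|N(k'+sk)-N(k')|\le sN(k)\qquad(k,k'\in K,\ s>0).
$$

*Put $R(k)=Ak-(N(k),0)$. If $\Lambda(k)+C\|R(k)\|\ge0$ on $K$, then some $\pi=(P,Q)\in\mathcal E^*$ satisfies*

$$
\Lambda(k)+\langle\pi,Ak\rangle+E\int_0^T|P|\,N(k)\,dt\ge0\qquad\text{for all }k\in K.
\tag{8}
$$

*Proof.* The function

$$
V(z)=\inf_{k\in K}\big\{\Lambda(k)+C\|R(k)-z\|\big\}
$$

is at least $-C\|z\|$, so it is finite and Lipschitz. By Lemma 2 in the Appendix, there are a point $z$ and a functional $\pi$ such that

$$
V(z+y)-V(z)+\langle\pi,y\rangle\ge-o(\|y\|).
$$

Fix $k\in K$ and $s>0$. Choose $k'$ attaining the infimum $V(z)$ to within $s^2$, and take $y=R(k'+sk)-R(k')$. Testing $V(z+y)$ with $k'+sk$ gives

$$
V(z+y)-V(z)\le s\Lambda(k)+s^2 .
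$$

Also $y=sAk-(n,0)$ with $|n|\le sN(k)$. Hence $\|y\|=O(s)$ and

$$
\langle\pi,y\rangle\le s\langle\pi,Ak\rangle+sE\int_0^T|P|\,N(k)\,dt .
$$

Combine the three inequalities, divide by $s$, and let $s\downarrow0$. ∎

**Proposition 2 (Risk-sensitive maximum principle).** *Let Assumption 1 hold and let $(\bar x,\bar u)$ be optimal. Then there are a selection $w$ and an adapted solution $(p,q,v,\ell)$ of (7) such that*

$$
E\Big[\sup_t|p_t|^{r^*}+\Big(\int_0^Tq_t^2\,dt\Big)^{r^*/2}+\sup_tv_t^2+\int_0^T\ell_t^2\,dt\Big]<\infty
\tag{9}
$$

*and, for almost every $t$, almost surely,*

$$
H^\theta(t,\bar x_t,\bar m_t,\bar u_t,p_t,q_t,\ell_t)=\max_{u\in U}H^\theta(t,\bar x_t,\bar m_t,u,p_t,q_t,\ell_t).
\tag{10}
$$

*Proof.* The martingale $v_t=E[\phi\mid\mathcal F_t]$ lies between two positive constants. By martingale representation, $dv=\theta\ell v\,dB$ with $E\int_0^T\ell^2dt<\infty$. Define the bounded quantities

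$$
g=vf_x+\hat E[v\,\partial f_m],\qquad G=\phi h_x+\hat E[\phi\,\partial h_m].
$$

For $u\in\mathcal U$, let $\delta^u\bar b=\bar b(t,\bar x_t,\bar m_t,u_t)-\bar b(t,\bar x_t,\bar m_t,\bar u_t)$, and define $\delta^uf$ in the same way.

**Step 1: differentiate (4).** Let $K$ be the convex cone of quadruples $k=(a,c,\delta b,\delta f)$ in which $a,c$ are bounded processes and

$$
(\delta b,\delta f)=\sum_{i=1}^n\lambda_i\,(\delta^{u^i}\bar b,\ \delta^{u^i}f)\qquad\text{for some }n,\quad\lambda_i\ge0,\quad u^i\in\mathcal U .
$$

For such a $k$, put

$$
Y_t=\int_0^ta\,ds+\int_0^tc\,dB,\qquad Z=b_xY+b_y\tilde Y .
$$

Fix a small $\varepsilon>0$ and take $X=\bar x+\varepsilon Y$ in (4). Cut $[0,T]$ into equal intervals. In each of them, play $u^i$ on a subinterval of relative length $\varepsilon\lambda_i$, and play $\bar u$ on the rest.

As the mesh tends to zero, the integral of a bounded measurable function over the times in $[0,t]$ given to $u^i$ tends to $\varepsilon\lambda_i$ times its integral over $[0,t]$, uniformly in $t$. This is clear for continuous functions and follows in general by density in $L^1$. Since $X$ is fixed, we may apply this path by path. By dominated convergence, (4) remains true when each $F\in\{\bar b,f\}$ is replaced by

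$$
F^\varepsilon=F(\bar u)+\varepsilon\sum_i\lambda_i\big(F(u^i)-F(\bar u)\big),\qquad\text{evaluated at }(t,X_t,\mathcal L(X_t)).
$$

Now let $\varepsilon\downarrow0$. The difference quotient of the kernel $b$ tends to $Z$ in the norm $|\cdot|_\alpha$. So (6) and (2) give, pointwise,

$$
\frac{\bar b^\varepsilon-\bar b}{\varepsilon}\to\tilde E[j(b)Z]+|\chi Z|_\alpha+\delta b,\qquad
\frac{f^\varepsilon-f}{\varepsilon}\to f_xY+\tilde E[\partial f_m\tilde Y]+\delta f .
$$

The quotients of $\sigma$ and $h$ tend to $\sigma_xY$ and $h_xY_T+\tilde E[\partial h_m\tilde Y_T]$. By the Lipschitz bounds, all four quotients are dominated by a multiple of $1+\sup_t|Y_t|$, which has moments of every order.

Subtract $I(\bar x,\bar u)$ from both sides of the averaged inequality (4) and divide by $\varepsilon$. After conditioning $\phi$ on $\mathcal F_t$ and using (5), the cost term tends to

$$
\Lambda(k)=E\Big[GY_T+\int_0^T(gY+v\,\delta f)\,dt\Big].
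$$

The drift and diffusion coefficients of the error term, divided by $\varepsilon$, tend in $\mathcal E$ to $R(k)=Ak-(N(k),0)$, where

$$
Ak=\big(a-\tilde E[j(b)Z]-\delta b,\ \ c-\sigma_xY\big),\qquad N(k)=|\chi Z|_\alpha .
$$

Since $r\ge2$, BDG yields $\Lambda(k)+C\|R(k)\|\ge0$, with $C$ independent of $k$. The hypothesis of Lemma 1 on $N$ is the triangle inequality. We obtain $\pi=(P,Q)\in\mathcal E^*$ satisfying (8).

**Step 2: vary the strategy only.** For $k=(0,0,\delta^u\bar b,\delta^uf)$, inequality (8) reads

$$
E\int_0^T\big(P\,\delta^u\bar b-v\,\delta^uf\big)\,dt\le0 .
$$

Given $u_0\in U$, take $u=u_0$ on the set where $P\,\delta^{u_0}\bar b>v\,\delta^{u_0}f$, and $u=\bar u$ elsewhere. That set must then be null. Using a countable dense subset of $U$ and continuity in $u$, we get, almost everywhere,

$$
P\,\delta^{u_0}\bar b-v\,\delta^{u_0}f\le0\qquad\text{for all }u_0\in U.
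\tag{11}
$$

**Step 3: vary the trajectory only.** On the vector space $K_0$ of quadruples $(a,c,0,0)$, consider the linear functionals

$$
M(k)=\Lambda(k)+\langle\pi,Ak\rangle,\qquad M_\zeta(k)=E\int_0^T\tilde E[\zeta\chi Z]\,dt .
$$

Here $\zeta$ ranges over the set $D$ of progressive processes on $\Omega\times\Omega$ with $|\zeta|_{\alpha^*}\le|P|$. In the reflexive space $L^{r^*}([0,T]\times\Omega\times\Omega)$, this set is convex, closed by Fatou's lemma, and bounded because $r^*\le\alpha^*$. It is therefore weakly compact. As $Z\in L^r$, the set $\{M_\zeta:\zeta\in D\}$ is convex and compact for pointwise convergence on $K_0$.

Applied to $-k$, inequality (8) says that $M(k)\le M_\zeta(k)$ for $\zeta=|P|\,j(\chi Z)\in D$. So no $k$ strictly separates $M$ from this compact convex set. By the Hahn–Banach theorem, $M=M_\zeta$ for a single $\zeta\in D$.

Put $w=j(b)+\chi\zeta/P$, the quotient being $0$ where $P=0$. This is a selection. By (5), the identity $M=M_\zeta$ becomes

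$$
E\int_0^T(Pa+Qc)\,dt=E\Big[-GY_T+\int_0^T\gamma Y\,dt\Big],\qquad
\gamma=P\,\tilde E[wb_x]+\hat E[Pwb_y]+\sigma_xQ-g .
\tag{12}
$$

Minkowski's integral inequality gives $\|\hat E[P_tw_tb_y]\|_{L^{r^*}}\le\sup|b_y|\,E|P_t|$. Hence $\gamma\in L^{r^*}(dt\otimes d\mathbb P)$.

Let $P'_t=E\big[-G+\int_t^T\gamma\,ds\mid\mathcal F_t\big]$. By martingale representation, $dP'=-\gamma\,dt+Q'dB$. By the Doob and BDG inequalities, $\sup_t|P'_t|$ and $(\int_0^T|Q'|^2dt)^{1/2}$ lie in $L^{r^*}$.

Apply Itô's formula to $P'Y$. The stochastic integrals are martingales by BDG and Hölder, so $(P',Q')$ satisfies the identity in (12) with the same right-hand side. Since $a$ and $c$ are arbitrary, $(P,Q)=(P',Q')$ almost everywhere. Taking this version, we have

$$
dP=-\gamma\,dt+Q\,dB,\qquad P_T=-G .
\tag{13}
$$

**Step 4: divide by $v$.** Set $p=P/v$ and $q=Q/v-\theta\ell p$. Then (11) is (10), and $\gamma=vH^\theta_x+\hat E[v\,\partial H^\theta_m]$. Itô's formula turns (13) into

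$$
dp=-\frac\gamma v\,dt+q\,dB^\theta,\qquad p_T=-\frac G\phi,\qquad\text{where }dB^\theta=dB-\theta\ell\,dt .
$$

This is (7).

Only the bound on $q$ remains. By Girsanov's theorem, $B^\theta$ is a Brownian motion under $\mathbb P^\theta=(\phi/v_0)\,\mathbb P$, whose density lies between two positive constants. The supremum of

$$
\int_0^tq\,dB^\theta=p_t-p_0+\int_0^t\frac\gamma v\,ds
$$

is in $L^{r^*}$. So BDG under $\mathbb P^\theta$ completes (9). ∎

**Remark 1.** For $\alpha\le2$, (9) is exactly the bound stated in [1]. That bound also holds for $\alpha>2$ if $\bar b$ stays bounded away from zero along the optimal pair. In that case $w$ and $\hat E[Pwb_y]$ are bounded, so (13) is a linear equation with bounded coefficients and data. Variation of constants shows that $P$ is bounded, and Itô's formula for $P^2$ gives $E\int_0^TQ^2dt<\infty$. Step 4 then applies with exponent $2$.

## 3 Two or more risk-sensitive players

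Now $u=(u_1,\dots,u_n)$ drives the common state (1). Player $i$ has an action set $U_i$, costs $f_i,h_i$ and an index $\theta_i\ne0$. A profile $\bar u$ is an *open-loop Nash equilibrium* if each $\bar u_i$ minimizes the criterion of player $i$ when the other processes $\bar u_{-i}$ are held fixed.

### 3.1 Main result

We use the sign convention of [1, Section 3], in which player $i$ minimizes $H_i=\bar b\,p_i^*+f_i$.

**Proposition 3.** *Let the data of every player satisfy Assumption 1, and let $\bar u$ be an open-loop Nash equilibrium. For each $i$ there are a selection $w_i$ and an adapted solution $(p_i^*,q_i^*,\eta_i^*,l_i^*)$ of*

$$
\begin{cases}
dp_i^*=-\Big[H_{i,x}+\dfrac1{\eta_i^*}\hat E[\eta_i^*\,\partial H_{i,m}]+\sigma_x(q_i^*+p_i^*l_i^*)+q_i^*l_i^*\Big]dt+q_i^*\,dB,\\[2mm]
p_i^*(T)=h_{i,x}+\dfrac1{\phi_i}\hat E[\phi_i\,\partial h_{i,m}],\\[2mm]
d\eta_i^*=\eta_i^*l_i^*\,dB,\qquad\eta_i^*(T)=\theta_i\phi_i,
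\end{cases}
\tag{14}
$$

*with the integrability (9), such that $\bar u_i(t)$ minimizes $H_i$ over $U_i$ for almost every $t$, almost surely.*

*Proof.* Substituting $\bar u_{-i}$ in $b$ and $f_i$ gives random coefficients that satisfy Assumption 1. Apply Proposition 2 and set $(p_i^*,q_i^*,\eta_i^*,l_i^*)=(-p,-q,\theta_iv,\theta_i\ell)$. ∎

### 3.2 Dual functions

In [1], system (14) is derived from a solution of a dual partial differential equation. Proposition 3 does not need such a solution. When a smooth one exists, the representation given in [1] can be read off the linear equation (13).

Fix a player and drop the index. Suppose that $\inf b>0$ and that the coefficients, with the other strategies substituted, are deterministic. Put $\bar z_t=\int_0^tf\,ds$ and $\bar b_m(\xi)=b(t,\bar x_t,\xi,\bar u_t)^\alpha/(\alpha\bar b^{\alpha-1})$. The dual equation for $v^*(t,x,z)$ is

$$
v^*_t+v^*_z\inf_{u}\Big\{\bar b(t,x,\bar m_t,u)\frac{v^*_x}{v^*_z}+f(t,x,\bar m_t,u)\Big\}+\frac{\sigma(t,x)^2}2v^*_{xx}+E\big[v^*_x\,\bar b_m(x)+v^*_z\,f_m(x)\big]=0,
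$$

with terminal condition $v^*(T,x,z)=e^{\theta(z+h(x,\bar m_T))}+\theta E[\phi\,h_m(x)]$. Inside the expectations, $x$ is the argument $\xi$ and everything else is evaluated along $(\bar x,\bar z,\bar u)$.

**Proposition 4.** *In this setting, let $v^*$ be a $C^3$ solution with $\theta v^*_z>0$, and with $v^*_x,v^*_z$ bounded along $(\bar x,\bar z)$. Suppose that $\bar u_t$ attains the infimum at $(t,\bar x_t,\bar z_t)$. Then (14) is solved by*

$$
\eta^*=v^*_z,\qquad p^*=\frac{v^*_x}{v^*_z},\qquad l^*=\frac{\sigma v^*_{xz}}{v^*_z},\qquad q^*=\frac{\sigma v^*_{xx}}{v^*_z}-p^*l^*,
$$

*evaluated at $(t,\bar x_t,\bar z_t)$.*

*Proof.* Fix $(t,\omega)$ and replace the infimum by the value at $\bar u_t(\omega)$. The left-hand side becomes a $C^1$ function of $(x,z)$ that has constant sign and vanishes at $(\bar x_t,\bar z_t)$. Its two partial derivatives therefore vanish there.

By Itô's formula, these two identities and the terminal condition say that $(P,Q,v)=\theta^{-1}(-v^*_x,-\sigma v^*_{xx},v^*_z)$ satisfies (13), with $dv=l^*v\,dB$ and $v_T=\phi$. Divide by $v$ as in Step 4, and change signs as in Proposition 3. ∎

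## 4 Two examples

Both examples satisfy the hypotheses of [1, Proposition 3].

### 4.1 The subgradient cannot be chosen freely

**Example 1.** Take $T=2$, $\sigma=0$, $x_0=-2$, $U=[-1,1]$ and $\lambda\in[1/e,e]$. Let $\tau$ be smooth and compactly supported, with $\tau(x)=x$ on $[-3,3]$. Put $h=\tau$ and

$$
(b,f)=(2+u,\,-\lambda u)\quad\text{for }t\le1,\qquad(b,f)=(\tau(x),\,0)\quad\text{for }t>1 .
$$

Then $x_1=\int_0^1u\,dt$. We have $x_2=ex_1$ if $x_1\ge0$, and $x_2=x_1/e$ otherwise. The total cost $x_2-\lambda x_1$ is non-negative, so $\bar u=0$ is optimal.

On $(1,2]$, every constant $w\in[-1,1]$ is a subgradient. It gives $p=-e^w$ on $[0,1]$, where $H^\theta=(2+u)p+\lambda u$. So among these constants, only $w=\log\lambda$ satisfies (10).

### 4.2 The exponent is sharp

**Example 2.** Let $\alpha>2$. Take $T=1$, $x_0=0$, $\sigma=1$, $f=0$ and $h(x)=-\arctan x$, and let $U$ be a single point. Let $b=\psi(y)$, where $\psi(y)=e^{-1/(y-1)}$ for $y>1$ and $\psi(y)=0$ otherwise.

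*No solution of (7) satisfies (9) with $r^*$ replaced by an exponent $\nu\in(\alpha^*,2]$. In particular, the square-integrability bound of [1] fails.*

*Proof.* We have $\bar x_t=B_t+d_t$, with $d$ deterministic and $0\le d_t\le t$. Hence, for $t>0$,

$$
0<\bar b(t)^\alpha\le\mathbb P(B_t>1-t)\le e^{1-1/(2t)} .
\tag{15}
$$

The selection is therefore unique, and the first equation of (7) reads

$$
dp=-\frac{E[v_tp_t]}{v_t}\,\kappa_t\,dt+q\,dB^\theta,\qquad
\kappa_t=\frac{(\psi^{\alpha-1}\psi')(\bar x_t)}{\bar b(t)^{\alpha-1}}\ge0 .
$$

Hölder's inequality gives $E\kappa_t\le\sup\psi'$.

Suppose that the bound holds with exponent $\nu$. Then $v_t=E[\phi\mid\mathcal F_t]$. The process $P=vp$ has drift $-E[P_t]\kappa_t$, its local martingale part has an integrable supremum, and $P_T>0$. Thus

$$
EP_t=EP_T\,\exp\int_t^TE\kappa_s\,ds\ge EP_T>0 .
$$

Integrating the equation for $p$ and using BDG under $\mathbb P^\theta$, we conclude that $\int_0^T\kappa_t\,dt\in L^\nu$.

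Choose $\varepsilon>0$ with $(1+3\varepsilon)^2<\nu/\alpha^*$. Below, $c$ denotes positive constants independent of $t$. For small $t$, the event

$$
1+2\varepsilon\le B_t\le1+3\varepsilon,\qquad\sup_{t\le s\le t+t^2}|B_s-B_t|\le\varepsilon
$$

has probability at least $c\,e^{-(1+3\varepsilon)^2/(2t)}$. On this event, $\bar x_s\in[1+\varepsilon,2+4\varepsilon]$ for all $s\in[t,t+t^2]$. For these $s$ we have $1/s\ge1/t-1$, so (15) gives $\kappa_s\ge c\,e^{1/(2\alpha^*t)}$. Consequently

$$
E\Big(\int_0^T\kappa_s\,ds\Big)^\nu\ge c\,t^{2\nu}\exp\frac{\nu/\alpha^*-(1+3\varepsilon)^2}{2t}\longrightarrow\infty\qquad(t\downarrow0),
$$

a contradiction. ∎

## 5 Concluding remarks

Under Assumption 1, the maximum principle follows from the penalized inequality (4), one differentiation and one multiplier rule. When $b>0$ the proof is shorter still. Then $\chi=0$, the function $V$ in Lemma 1 is convex, and an ordinary subgradient replaces the Appendix. The separation argument in Step 3 is also unnecessary.

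The argument does use that $\sigma$ is uncontrolled. Rapid switching averages time integrals path by path, but it does not do so for stochastic integrals.

## Appendix: existence of a subgradient

The following statement and its proof are a special case of [13].

**Lemma 2.** *If $V:\mathcal E\to\mathbb R$ is Lipschitz, there are $z\in\mathcal E$ and $\pi\in\mathcal E^*$ such that $V(z+y)-V(z)+\langle\pi,y\rangle\ge-o(\|y\|)$ as $\|y\|\to0$.*

*Proof.* The function $F_0=V+\|\cdot\|^r$ is bounded below. Inductively, choose $z_n$ with $F_n(z_n)\le\inf F_n+4^{-n}$, and set $F_{n+1}=F_n+2^{-n}\|\cdot-z_n\|^r$. Since $F_{n+1}(z_n)=F_n(z_n)$,

$$
F_{n+1}(z_{n+1})\le F_n(z_n)+4^{-n-1}\le F_n(z_{n+1})+2\cdot4^{-n}.
$$

Thus $\|z_{n+1}-z_n\|^r\le2^{1-n}$, and $z_n$ converges to some $z$.

The functions $F_n$ increase to $F=V+\Phi$, where $\Phi=\|\cdot\|^r+\sum_n2^{-n}\|\cdot-z_n\|^r$. For $n\ge i$,

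$$
F_i(z_n)\le F_n(z_n)\le\inf F+4^{-n}.
$$

Letting $n\to\infty$ and then $i\to\infty$ shows that $z$ minimizes $F$.

The $r$-th power of the $L^r$ norm is Fréchet differentiable, with derivative bounded on bounded sets. Hence $\Phi$ is Fréchet differentiable, and $\pi=\Phi'(z)$ has the required property. ∎
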